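# Two Neighbors Suffice: Nested Sample Sets for KNN Roadmaps with Subexponential Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A KNN PRM spends only $K$ edge checks on each sample. Yet existing guarantees of finding every path of clearance $\delta$ pay a factor exponential in the dimension $d$, either in samples or in neighbors. We show that this factor disappears when the samples may be designed. For PRMs in $\mathbb R^d$ with undirected straight-line edges, we construct obstacle-independent sample sets on which $K=2$ always finds a feasible path when a $\delta$-clear path exists. The sets are nested as $\delta$ decreases, so a Task and Motion Planning (TAMP) solver can refine a roadmap by adding batches of samples. After a random shift, the expected number of collision-free samples is at most $\exp(O(d^{1/3}))$ times the ratio of the free volume to the volume of a $\delta$-ball. No sample set works with $K=1$, and every planner based on point and segment checks needs $\Omega(d^{-1/2})$ times this ratio in the worst case. The exponent $1/3$ is optimal within a class of periodic "staircase" sets that contains ours, and the general case remains open. Our constants are large, and we do not bound path length.

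## 1 Introduction

A TAMP solver calls a motion planner many times, and it often returns to an unsolved problem with a smaller estimate of the passage width. It is therefore best served by a roadmap that uses few samples, tests few edges per sample, and can be refined without discarding earlier samples. The roadmap should also come with a guarantee, so that a failed query says something about the problem.

Existing guarantees meet only some of these demands. Tsao et al. [15] prove that a sufficiently fine net finds every $\delta$-clear path, but their connection radius encloses exponentially many samples. A cubic grid needs only $2d$ neighbors, but it uses exponentially more samples than a good net. Shaw et al. [13] choose independent random samples because these can be added incrementally. They then try to transfer the net guarantee to the $K$-nearest neighbor (KNN) PRM, and find that the resulting theorem is vacuous.

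We ask a question that this attempt leaves untouched. *If we keep the KNN rule and the ability to add samples, but give up independence, how small can $K$ be, and how many samples does it cost?*

This paper shows that $K=2$ is enough in every dimension, and that the cost over the volume bound is subexponential. The core of our argument is a net whose projections onto intervals of coordinates are almost as sparse as possible. If we join the points of such a net by changing one coordinate at a time, then exponentially many connections share a small number of lines. An exchange argument shows that these lines are connected inside every ball, up to a small enlargement of the ball. Samples spaced evenly along the lines then find the right edges with two neighbors.

We also study the tightness of the guarantee. One neighbor is never enough. In the worst case, no planner based on collision checks improves on our count by more than a factor $\exp(O(d^{1/3}))$, even if it is adaptive and randomized. That factor cannot be removed by any periodic construction of our type.

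## 2 Background and Problem Formulation

We follow the setting of Shaw et al. [13]. A problem consists of a bounded Borel set $X_{free}\subset\mathbb R^d$, where $d\ge2$, and configurations $x_s,x_g\in X_{free}$. We write $B_r^d(x)$ for the closed Euclidean ball and put
$$\mathrm P(B^d_r)=\operatorname{vol}(B_r^d)/\operatorname{vol}(X_{free}).$$
A continuous path $\sigma$ from $x_s$ to $x_g$ is *$\delta$-clear* if $B^d_\delta(\sigma(t))\subset X_{free}$ for all $t$. A set is an *$\alpha$-net* if every point of $\mathbb R^d$ is within distance $\alpha$ of one of its points.

Given a locally finite set $N\subset\mathbb R^d$, the KNN PRM has vertex set $N\cap X_{free}$. Every vertex tests the segments to its $K$ nearest other vertices, and the collision-free segments become undirected edges. The start and goal likewise test their $K$ nearest vertices. Ties are broken arbitrarily.

**Definition 1 (Complete Sample Set).** A set $N$ is *$(\delta,K)$-complete* if the KNN PRM on $N$ returns a path for every problem that has a $\delta$-clear path.

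Our sample sets are periodic and locally finite, and $\operatorname{dens}(N)$ denotes the number of points per unit volume. If $u$ is uniform in a period cell, the expected number of points of $N+u$ in a fixed $X_{free}$ is
$$\frac{\operatorname{dens}(N)\operatorname{vol}(B^d_\delta)}{\mathrm P(B_\delta^d)}.\tag{1}$$
We call the numerator the *overhead*. Our objective is a nested family of complete sets with small $K$ and small overhead.

The approach of Shaw et al. cannot reach small $K$ for any choice of samples. It requires an $\alpha$-net in which the $(K+1)$th neighbor of each vertex $v$ is farther than $4\alpha$. In open space, at most $K+1$ balls of radius $\alpha$ must then cover $B^d_{3\alpha}(v)$, which forces $K\ge3^d-1$. We will instead use edges much shorter than the net radius.

Throughout, $b=d^{1/3}$ and all implied constants are absolute. In particular, $\ln d=O(b)$. For $x\in\mathbb R^d$, we write $x_{\le t}$ and $x_{>t}$ for the first $t$ coordinates and the remaining ones.

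## 3 Nets with Thin Projections

A natural way to travel from $y$ to $x$ is to correct one coordinate at a time. Step $t$ runs along the axis-parallel line determined by $x_{<t}$ and $y_{>t}$. The number of lines needed to join *all* pairs of a net is therefore governed by the number of its prefixes and suffixes. We begin by finding a net that has few of both.

An *interval* is a nonempty set of consecutive indices in $\{1,\dots,d\}$. For an interval $I$ and a $\mathbb Z^d$-periodic set $C$, let $C_I$ be the projection of $C$ onto the coordinates in $I$. Let $\#C_I$ be the number of its points in $[0,1)^I$.

**Definition 2 (Thin Set).** A $\mathbb Z^d$-periodic set $C$ is *$(A,q)$-thin* if $\#C_I\le Aq^{|I|}$ for every interval $I$.

The grid of spacing $1/q$ is $(1,q)$-thin, but its net radius is $\sqrt d/(2q)$. We aim for the smaller radius
$$\rho(q)=\frac1q\sqrt{\frac d{2\pi e}},\qquad\text{which satisfies}\qquad q^d\operatorname{vol}(B^d_{\rho(q)})\le1.\tag{2}$$
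The inequality holds because the standard Gaussian density is at least $(2\pi e)^{-d/2}$ on $B^d_{\sqrt d}(0)$. Let $\eta$ be the power of two in $(1/(2d^2),\,1/d^2]$.

**Lemma 1 (Thin nets exist).** There is $A=e^{O(b)}$ such that, for every integer $q$ with $d\le q<2d$, some $(A,q)$-thin set $C_q\subset\eta\mathbb Z^d$ is a net of radius
$$\alpha_q=(1+10b/d)\,\rho(q).$$

All proofs are given in the supplement that follows the references. This one combines two established tools, random trellis codes and a truncated second moment. Intuitively, a trellis with $e^{O(b)}$ states can exploit those codewords whose accumulated squared error stays in a corridor of width $O(b)$. A random walk stays in such a corridor for $d$ steps with probability $e^{-O(d/b^2)}$. The two costs balance at $b=d^{1/3}$.

## 4 A Guarantee for KNN PRMs

Thinness makes the lines few, but three difficulties remain. A route between two net points in a ball may leave the ball. The sample nearest to a query may lie in the middle of a line, far from any net point. That sample may also have been left over from an earlier refinement. We resolve all three by allowing net points to be spliced together.

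**Levels.** Let
$$Q=\{2^km:\ k,m\in\mathbb Z,\ k\ge0,\ d\le m<2d\}.$$
Consecutive elements of $Q$ have ratio at most $1+1/d$. For $q=2^km\in Q$, put
$$C_q=2^{-k}C_m,\qquad \eta_q=2^{-k}\eta,\qquad \bar C_q=\bigcup_{q'\in Q,\ q'\le q}C_{q'}.$$
Then $C_q$ is again $(A,q)$-thin and is a net of radius $\alpha_q=(1+10b/d)\rho(q)$.

**Splicing.** Let $\kappa_q$ be the power of two in $[2/q,4/q)$, and call a number *coarse* if it belongs to $\kappa_q\mathbb Z$. Set
$$\nu=\lceil\log_2(4d^3A)\rceil=O(b).$$

**Definition 3 (Spliced Net).** A point $x$ belongs to $F_q$ if there are disjoint intervals $I_1,\dots,I_r$, with $r\ge0$, such that:

- $x_{I_j}\in(\bar C_q)_{I_j}$ for each $j$;
- at least $\nu$ indices lie between any two of the intervals;
- every coordinate outside the intervals is coarse.

Thus a prefix of one point of $F_q$, followed by any $\nu$ coarse values and then by a suffix of another, is again in $F_q$. The coarse window may be cut short by the last coordinate.

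**Samples.** Let $\Gamma_q$ be the union of the lines
$$\{(x_{<t},\,s,\,y_{>t}):s\in\mathbb R\},\qquad x,y\in F_q,\quad 1\le t\le d.$$
Our sample set at level $q$ is
$$N^{(q)}=\Gamma_q\cap\tfrac{\eta_q}2\mathbb Z^d.$$

Coarse coordinates have so few possible values that each window pays for the extra choices that a splice introduces.

**Lemma 2 (Splicing is cheap).** The sets $N^{(q)}$ are $\mathbb Z^d$-periodic and increase with $q$. They satisfy $C_q\subset F_q\subset N^{(q)}$ and $\operatorname{dens}(N^{(q)})\le e^{O(b)}q^d$.

The next lemma is the reason for splicing. Suppose a route toward the point of $F_q$ nearest to $c$ strayed far from $c$. Then the opposite combination of prefix and suffix would be very close to $c$, and splicing it would produce an even nearer point of $F_q$.

**Lemma 3 (Lines connect inside balls).** Let $c\in\mathbb R^d$, and let $x^*(c)$ be a point of $F_q$ nearest to $c$. Every $w\in N^{(q)}$ is joined to $x^*(c)$ by a path along the lines of $\Gamma_q$, with corners in $N^{(q)}$, on which every point $p$ satisfies
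$$\|p-c\|^2\le\|w-c\|^2+\nu\kappa_q^2/2.$$

The lemma applies to *every* sample $w$, so it does not matter which sample a query attaches to.

**Lemma 4 (Two neighbors find the lines).** If $K\ge2$ and $\delta^2>\alpha_q^2+\nu\kappa_q^2/2$, then $N^{(q)}$ is $(\delta,K)$-complete.

Choosing the level as a function of $\delta$ gives our main result.

**Theorem 1 (Two-Neighbor PRM Guarantee).** There is an absolute constant $C$ with the following property. For every $d\ge2$ and $\delta_0>0$, there are sets $N_\delta\subset\mathbb R^d$, for $0<\delta\le\delta_0$, with a common period lattice, such that:

1. $N_\delta\subset N_{\delta'}$ whenever $\delta'\le\delta$;
2. every translate of $N_\delta$ is $(\delta,K)$-complete for every $K\ge2$;
3. $\operatorname{dens}(N_\delta)\operatorname{vol}(B^d_\delta)\le\exp(Cd^{1/3})$.

In particular, after one uniformly random shift of the whole family, the number $n$ of samples of $N_\delta$ in any fixed $X_{free}$ satisfies
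$$\mathbb E\,n\le\frac{\exp(Cd^{1/3})}{\mathrm P(B_\delta^d)}.$$

With $K=2$, building the roadmap and answering a query take at most $2n+4$ segment checks. If the free samples must be identified by testing points in an ambient domain $X$, the expected number of point checks obeys the same bound with $\operatorname{vol}(X)$ in place of $\operatorname{vol}(X_{free})$.

A TAMP solver can use one family for all of its subproblems. When it lowers a width estimate from $\delta$ to $\delta'$, it adds the batch $N_{\delta'}\setminus N_\delta$. The shift affects only the sample count, so there are no failure probabilities to combine across subproblems. A failed query on a completed batch proves that no path of that clearance exists.

## 5 Tightness of the Guarantee

We examine in turn the number of neighbors, the volume term, and the overhead.

**Proposition 1 (One neighbor is not enough).** For $d\ge2$ and $\delta>0$, no locally finite set is $(\delta,1)$-complete.

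For the volume term, we allow any planner that learns about obstacles only by asking whether a point or a segment is collision-free. It may be adaptive and randomized, and a segment of any length counts as one check.

**Theorem 2 (Collision-Check Lower Bound).** Let $d\ge2$, $\delta>0$, and $L=3\delta(m+1)$ for an integer $m\ge3d$. There is a family of problems with $X_{free}\subset[0,L]^d$ and $\operatorname{vol}(X_{free})=L^d$, each having a $\delta$-clear path, with the following property. If a planner makes at most $T$ checks and solves each problem with probability at least $1/2$, then
$$T\ge\frac1{100\sqrt d\;\mathrm P(B^d_\delta)}.$$

Together, Theorems 1 and 2 determine the worst-case number of checks for planning in these cubes. As $d\to\infty$, it is
$$(1+o(1))^d\,\frac{L^d}{\operatorname{vol}(B^d_\delta)},$$
and a non-adaptive PRM with two neighbors attains it.

Finally, one might hope to reduce the overhead by joining only nearby net points, or by letting each net point choose its own coordinate system. The following class allows both changes.

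**Definition 4 (Staircase Set).** Let $F\subset N$ be locally finite sets with a common period lattice, where $F$ is an $\alpha$-net. We call $N$ a *staircase set over $F$* if each $x\in F$ has an orthonormal coordinate system in which
$$(y_{\le t},x_{>t})\in N\quad\text{and}\quad(x_{\le t},y_{>t})\in N$$
for all $t$ and all $y\in F$ with $\|y-x\|\le4\alpha$.

For example, $N^{(q)}$ is a staircase set over $F_q$.

**Theorem 3 (Staircase Lower Bound).** There is an absolute constant $c_0>0$ such that every staircase set $N$ over an $\alpha$-net satisfies
$$\operatorname{dens}(N)\operatorname{vol}(B_\alpha^d)\ge\tfrac12\exp(c_0d^{1/3}).$$

We have not proved such a bound for arbitrary complete sample sets.

## 6 Related Work

The closest guarantees are those for deterministic sampling, a subject developed by LaValle et al. [8] and Janson et al. [6]. Tsao et al. [15] give finite-sample conditions which, for feasibility, amount to a $\delta$-net with connection radius $2\delta$. They also prove a volumetric lower bound on the number of samples. Dayan et al. [2] and Panasoff and Solovey [10] obtain better explicit sample sets from lattices, and the latter also study the cost of collision checking. Rogers' coverings [12] give $\delta$-nets with overhead $O(d\log d)$. For every $\delta$-net, however, a ball of radius $2\delta$ contains at least $2^d$ samples on average. The cubic grid can avoid long edges, but its overhead is $(\pi e/2)^{d/2}\approx2.07^d$, up to polynomial factors. To our knowledge, no earlier complete roadmap has subexponential overhead in both vertices and edges, even without nesting or the KNN rule.

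For independent samples, Karaman and Frazzoli [7] show that the 1-nearest PRM is not probabilistically complete. Proposition 1 is a worst-case counterpart for arbitrary samples. Solovey and Kleinbort [14] obtain asymptotic guarantees at bounded mean degree in fixed dimension. Prokhorenkova and Shekhovtsov [11] study a related trade-off in nearest neighbor search, between the number of points in a ball and the degree needed to connect them. Their optimized product of the two is about $(27/16)^{d/2}$. We do not address the KNN PRM with independent samples considered by Shaw et al. [13].

The tools behind Lemma 1 come from other fields. Random trellis source codes are due to Viterbi and Omura [16], and Forney [5] relates the densities of projections to trellis complexity. The corridor calculation and its cube-root scale are familiar from fronts with a cutoff [1] and from branching random walks [3,4]. Covering a fine grid by independent random copies is in the spirit of Rogers [12]. Lemma 3 adapts the usual cut-and-paste argument for shortest paths, and Theorem 2 quantifies the familiar example of a wall with a hidden opening. Our main contribution is the passage from such nets to nested, complete roadmaps with two neighbors.

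## 7 Conclusion

We have shown that the KNN rule does not force an exponential loss in a finite-sample guarantee. With designed samples, two neighbors solve every problem that has a $\delta$-clear path. The samples can be added in nested batches, and their overhead is $\exp(O(d^{1/3}))$.

The result concerns growth with dimension. We have not optimized its constants, and we do not expect the construction to compete with lattices in the dimensions typical of manipulators. The main open question is whether a complete sample set with bounded $K$ can have polynomial overhead. By Theorem 3, a periodic example could not be a staircase set over a $\delta$-net.

## Supplemental Proofs

### A.1 Proof of Lemma 1 in Section 3

We use Mogul'skii's small deviation theorem [9] in the following form. Let $\xi_i$ be i.i.d. with mean zero and variance $v\in(0,\infty)$. If $a_n\to\infty$ and $a_n^2/n\to0$, then
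$$\frac{a_n^2}{n}\ln\Pr\Big(\max_{t\le n}|\xi_1+\dots+\xi_t|\le a_n\Big)\longrightarrow-\frac{\pi^2v}8.$$
Take $\xi_i=g_i^2-1$ for independent standard Gaussians $g_i$. The probability below is positive for every $d$, and $d/b^2=b$, so
$$p_d:=\Pr\Big(\max_{t\le d}\Big|\sum_{i\le t}(g_i^2-1)\Big|\le2b\Big)\ge e^{-O(b)}.\tag{3}$$

*Proof (Lemma 1).* **The code.** Use $M=\lceil4d^2e^{2b}\rceil$ states. For each index $t$ and state $s$, draw an offset $\theta_t(s)$ uniformly from $[0,1/q)$. For each $t$, $s$, and residue $a$ modulo $q$, draw a uniformly random state $f_t(s,a)$. All draws are independent.

Fix an initial state $s_0$. Each $z\in\mathbb Z^d$ defines a codeword $x(z)$ by
$$x_t=\theta_t(s_{t-1})+z_t/q,\qquad s_t=f_t(s_{t-1},\,z_t\bmod q).$$
The set of codewords is $\mathbb Z^d$-periodic. It is $(M,q)$-thin, since $x_I$ modulo $1$ is determined by the state entering $I$ and by $z_I$ modulo $q$.

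**First moment.** Fix $c\in\mathbb R^d$. Let $\tau=1/(q\sqrt{2\pi e})$, and let $\varphi$ be the centered Gaussian density with variance $\tau^2$. Give step $t$ the weight
$$\omega_t(z)=\frac{\varphi(x_t-c_t)}q=\exp\Big(\frac12-\frac{(x_t-c_t)^2}{2\tau^2}\Big).$$
Call $z$ *balanced* if $e^{-b}\le\omega_1\cdots\omega_t\le e^b$ for all $t\le d$. A balanced $z$ satisfies
$$\|x(z)-c\|\le\tau\sqrt{d+2b}\le(1+b/d)\rho(q).\tag{4}$$
Since $q\ge d\ge2$, we also have $\tau\sqrt{d+2b}<1/2$. Define
$$Z=\sum_{z\text{ balanced}}\omega_1(z)\cdots\omega_d(z).$$
For fixed $z$, the point $x(z)$ is uniform in the cube $z/q+[0,1/q)^d$. Summing over these cubes turns $\mathbb EZ$ into a Gaussian integral, and gives $\mathbb EZ=p_d$.

**Second moment.** Fix $z$ and condition on its states and coordinates, assuming that it is balanced. The offsets and transitions not read by $z$ remain independent and uniform. We call them *fresh*.

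Call $z'\in\mathbb Z^t$ *admissible* if $|x_i(z')-c_i|<1/2$ for all $i\le t$. Let $U_t$ be the conditional expectation of the sum of $\omega_1(z')\cdots\omega_t(z')$ over admissible $z'$. Let $V_t$ be the same expectation with the sum restricted to $s_t(z')=s_t(z)$. Then $U_0=V_0=1$, and the conditional expectation of $Z$ is at most $U_d$.

A prefix in a state other than $s_{t-1}(z)$ reads a fresh offset, so its possible next steps have expected total weight at most $1$. For any offset at all, unimodality of $\varphi$ bounds this total by $1+\varphi(0)/q=1+\sqrt e<3$. Hence
$$U_t\le U_{t-1}+2V_{t-1}.$$

Now consider an admissible step. If it starts in state $s_{t-1}(z)$ and has $z'_t=z_t$, its weight is $\omega_t(z)$. Otherwise it reads a fresh transition. Indeed, if it starts in that state with $z'_t\ne z_t$, admissibility gives $|z'_t-z_t|<q$, so the residues differ. A fresh transition lands in $s_t(z)$ with probability $1/M$, independently of the weight so far. Hence
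$$V_t\le\omega_t(z)V_{t-1}+U_t/M.$$

Put $U=\max_tU_t\le3^d$. Since $z$ is balanced, every product of its consecutive weights is at most $e^{2b}$. Iterating the last inequality gives $V_t\le e^b+de^{2b}U/M$. Therefore
$$U\le1+2de^b+2d^2e^{2b}U/M\le1+2de^b+U/2,$$
and so $U\le5de^b$. Multiplying by the weight of $z$, taking expectations, and summing over $z$ gives $\mathbb EZ^2\le5de^b\,\mathbb EZ$. By Cauchy–Schwarz and Eq. 3,
$$\Pr(Z>0)\ge p:=\frac{p_d}{5de^b}\ge e^{-O(b)}.$$

**Covering every point.** Take the union of $R=\lceil(1+d\ln(2d^2))/p\rceil$ independent codes. The grid $\eta\mathbb Z^d$ has at most $(2d^2)^d$ points modulo $\mathbb Z^d$. By a union bound and Eq. 4, with probability at least $1-1/e$ every grid point has a codeword within $(1+b/d)\rho(q)$. Fix such an outcome.

Round every coordinate of every codeword to the nearest multiple of $\eta$, with ties rounded up, and call the result $C_q$. Rounding commutes with projections and integer translations. Thus $C_q$ is $(A,q)$-thin with $A=RM=e^{O(b)}$.

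Rounding an arbitrary target to the grid, and then rounding its codeword, adds at most $\eta\sqrt d\le d^{-3/2}$ to the distance. Since $q<2d$, this is at most $9\rho(q)/d$. So $C_q$ is a net of radius $(1+10b/d)\rho(q)$. ∎

### A.2 Proofs of Lemmas 2–4 and Theorem 1 in Section 4

*Proof (Lemma 2).* The numbers $\eta_q\le\kappa_q\le1$ are powers of two, and neither increases with $q$. The set $\bar C_q\subset\eta_q\mathbb Z^d$ increases with $q$, and $\nu$ does not depend on $q$. It follows that $F_q\subset\eta_q\mathbb Z^d$, and that $F_q$, $\Gamma_q$ and $N^{(q)}$ are periodic and increasing. The inclusions $C_q\subset F_q\subset N^{(q)}$ follow from the definitions.

Each range $(q/2^{j+1},q/2^j]$ contains at most $d$ elements of $Q$. For every $\ell\ge1$, therefore,
$$\sum_{q'\in Q,\ q'\le q}(q'/q)^\ell\le d\sum_{j\ge0}2^{-j}=2d.$$
Thus $\bar C_q$ is $(2dA,q)$-thin.

Fix an interval $I$. A point of $(F_q)_I$ consists of some number $r$ of pieces from projections of $\bar C_q$, with coarse coordinates elsewhere. There are at most $d^{2r}$ ways to place the pieces. A piece of length $\ell$ has at most $2dAq^\ell$ values modulo $1$. A coarse coordinate has $1/\kappa_q\le q/2$ values, and if $r\ge1$ there are at least $\nu(r-1)$ such coordinates. Since $2^\nu\ge4d^3A$,
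$$\#(F_q)_I\le q^{|I|}\Big(1+\sum_{r\ge1}(2d^3A)^r2^{-\nu(r-1)}\Big)\le A'q^{|I|},\qquad A'=1+4d^3A.$$

A line of $\Gamma_q$ in direction $t$ is determined by a prefix and a suffix. Modulo $\mathbb Z^d$, there are at most $A'^2q^{d-1}$ such lines. Each carries $2/\eta_q\le4dq$ samples per period. Summing over $t$ gives
$$\operatorname{dens}(N^{(q)})\le4d^2A'^2q^d=e^{O(b)}q^d.\qquad∎$$

*Proof (Lemma 3).* Write $D(p)=\|p-c\|^2$, $x^*=x^*(c)$, and $\beta=\nu\kappa_q^2/4$. Let $\hat c$ be a point of $\kappa_q\mathbb Z^d$ nearest to $c$. Overwriting at most $\nu$ coordinates of any point by those of $\hat c$ increases $D$ by at most $\beta$.

We first move from $w$ to a point of $F_q$. By definition, $w=(x_{<t},w_t,y_{>t})$ for some $t$ and some $x,y\in F_q$. Let $v$ be obtained from $w$ by overwriting the coordinates $t,\dots,\min(t+\nu-1,d)$ by those of $\hat c$. By splicing, $v\in F_q$.

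Make these changes one at a time, in increasing order. The change in coordinate $i$ runs along the line with prefix $v_{<i}$ and suffix $y_{>i}$, which belongs to $\Gamma_q$. At every corner, including $v$, the value of $D$ is at most $D(w)+\beta$.

Next, change the coordinates of $v$ to those of $x^*$ in increasing order. These moves also follow lines of $\Gamma_q$, and their corners are $h_i=(x^*_{\le i},v_{>i})$. Consider the opposite combination $h'_i=(v_{\le i},x^*_{>i})$. Since $D$ is a sum over coordinates,
$$D(h_i)+D(h'_i)=D(v)+D(x^*).$$
Overwriting the coordinates $i+1,\dots,\min(i+\nu,d)$ of $h'_i$ by those of $\hat c$ produces a point of $F_q$. The minimality of $x^*$ gives $D(x^*)\le D(h'_i)+\beta$. Consequently,
$$D(h_i)\le D(v)+\beta\le D(w)+2\beta.$$
All corners belong to $N^{(q)}$. Since $D$ is convex, the bound holds on the segments between them as well. ∎

*Proof (Lemma 4).* Consider two consecutive samples on a line of $\Gamma_q$. One of them, say $p$, has exactly one coordinate outside $\eta_q\mathbb Z$. Moving $p$ by $\eta_q/2$ along any other axis creates a second such coordinate, and so leaves $\Gamma_q$. Hence the two neighbors of $p$ on its line are strictly closer to $p$ than all other samples.

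Deleting the samples outside $X_{free}$ cannot worsen the rank of a surviving neighbor. Thus every collision-free segment between consecutive samples on a line is a roadmap edge. In particular, a path from Lemma 3 is a roadmap path whenever it lies in $X_{free}$.

Let $\sigma$ be a $\delta$-clear path. Choose $\epsilon>0$ with $(\alpha_q+\epsilon)^2+\nu\kappa_q^2/2<\delta^2$. Choose points $c^0=x_s,\ c^1,\dots,c^m=x_g$ on $\sigma$ with consecutive distances at most $\epsilon$. Since $F_q$ is an $\alpha_q$-net,
$$\|x^*(c^{i-1})-c^i\|\le\alpha_q+\epsilon.$$
Lemma 3 joins $x^*(c^{i-1})$ to $x^*(c^i)$ inside $B_\delta^d(c^i)\subset X_{free}$. So the roadmap joins $x^*(x_s)$ to $x^*(x_g)$.

Finally, $x^*(x_s)$ is a vertex, so any vertex $w$ nearest to $x_s$ is within distance $\alpha_q<\delta$ of it. The segment from $x_s$ to $w$ is therefore collision-free. Lemma 3 joins $w$ to $x^*(x_s)$ inside $B^d_\delta(x_s)$. The same argument attaches $x_g$. ∎

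*Proof (Theorem 1).* We have
$$\nu\kappa_q^2/2<8\nu/q^2=16\pi e\,(\nu/d)\,\rho(q)^2$$
and $\nu=O(b)$. So there is an absolute constant $C_1$ such that $\delta(q)=(1+C_1b/d)\rho(q)$ satisfies the hypothesis of Lemma 4 for every $q\in Q$. By rescaling, we may assume that $\delta_0=\delta(d)$.

For $\delta\le\delta_0$, let $q$ be the least element of $Q$ with $\delta(q)\le\delta$, and set $N_\delta=N^{(q)}$. Part 1 follows from Lemma 2. Part 2 follows from Lemma 4, since completeness is invariant under translation.

The minimality of $q$ gives $\delta\le(1+1/d)\delta(q)$. By Lemma 2 and Eq. 2,
$$\operatorname{dens}(N_\delta)\operatorname{vol}(B^d_\delta)\le e^{O(b)}(1+1/d)^d(1+C_1b/d)^d=e^{O(b)}.$$
This is part 3, and Eq. 1 gives the expected sample count. ∎

### A.3 Proofs of Proposition 1 and Theorems 2 and 3 in Section 5

*Proof (Proposition 1).* Start with $X_{free}=B^d_{100\delta}(0)$, $x_s=-10\delta e_1$ and $x_g=10\delta e_1$. Each vertex, including the start and goal, tests at most one edge. Every component of the resulting graph therefore has at most one cycle, so at most two simple paths join $x_s$ to $x_g$.

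On each such path, choose a point outside $N$ in the slab $|x_1|<\delta$, and delete it from $X_{free}$. The vertices and tested edges do not change, and the query now fails.

For $k=0,1,2$, consider the polygonal path through $x_s$, $x_s+5k\delta e_2$, $x_g+5k\delta e_2$ and $x_g$. Each deleted point is within $\delta$ of at most one of these three paths. One of them is therefore still $\delta$-clear. ∎

*Proof (Theorem 2).* In $[0,L]^d$, place a wall in each hyperplane $x_1=3\delta j$, for $j=1,\dots,m$. Each wall has one opening, a closed $(d-1)$-dimensional ball of radius $\delta$. The centers of the openings are independent and uniform in $[\delta,L-\delta]^{d-1}$.

Put $x_s$ and $x_g$ at the centers of the first and last rooms. Moving in the midplane of each room, and straight through each opening, gives a $\delta$-clear path. Any fixed point of a wall's hyperplane lies in its opening with probability at most
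$$a=\frac{\operatorname{vol}(B_\delta^{d-1})}{(L-2\delta)^{d-1}}\le\Big(\frac2{3m+1}\Big)^{d-1}\le\frac18.$$

We answer checks in a way that only gives the planner more information. Go in order through the walls whose hyperplanes meet the queried segment and whose openings are still unknown. At each one, *probe* the first point of the segment in that hyperplane. If the probe hits the opening, reveal the opening and continue. If it misses, report a collision and stop. When no probe misses, the revealed openings determine the answer. Process the returned path in the same way.

Each check causes at most one miss. On a successful run every opening is hit, so at least half of the walls are hit within their first $2T/m+1$ probes.

Fix one wall, the other openings, and the planner's random choices. Until the first hit, the probes at this wall follow a fixed sequence. The probability of a hit within the first $2T/m+1$ probes is thus at most $(2T/m+1)a$. By Markov's inequality,
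$$\tfrac12\le\Pr(\text{success})\le2(2T/m+1)a.$$
Since $a\le1/8$, this gives $T\ge m/(16a)$.

From $m\ge3d$ we get $m\ge2L/(7\delta)$ and $(L-2\delta)^{d-1}\ge\frac34L^{d-1}$. We also use the standard estimate $\delta\operatorname{vol}(B^{d-1}_\delta)\le\sqrt d\operatorname{vol}(B^d_\delta)$. Together these give
$$T\ge\frac{3L^d}{224\sqrt d\operatorname{vol}(B^d_\delta)}\ge\frac1{100\sqrt d\;\mathrm P(B_\delta^d)}.\qquad∎$$

*Proof (Theorem 3).* Rescale so that $\alpha^2=d$. Put
$$H=\operatorname{dens}(N)\operatorname{vol}(B^d_\alpha)\ge1,\qquad\ell=\ln(2H),\qquad r=\alpha e^{-\ell/d}.$$
Then $\alpha^2-r^2\le2\ell$. Call a point *remote* if its distance from $N$ is at least $r$. Since $\operatorname{dens}(N)\operatorname{vol}(B^d_r)=1/2$, remote points fill at least half of each period cell.

Fix $x\in F$, and let $Y_x$ be the set of remote points in $B^d_\alpha(x)$. Use the coordinate system of $x$, with $x$ as the origin. Take $c,c'\in Y_x$ and an index $t$. The point $\tilde c=(c_{\le t},c'_{>t})$ has norm at most $\sqrt2\,\alpha$. Choose $y\in F$ within $\alpha$ of $\tilde c$. Then $\|y\|\le4\alpha$, so $(y_{\le t},0)$ and $(0,y_{>t})$ belong to $N$. Because $c$ and $c'$ are remote,
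$$\begin{aligned}2r^2&\le\|(y_{\le t},0)-c\|^2+\|(0,y_{>t})-c'\|^2\\&=\|y-\tilde c\|^2+\|c_{>t}\|^2+\|c'_{\le t}\|^2\\&\le2\alpha^2-\|c_{\le t}\|^2+\|c'_{\le t}\|^2.\end{aligned}$$
Thus, as $c$ ranges over $Y_x$, the quantity $\|c_{\le t}\|^2$ stays in an interval of length $4\ell$. The sum of squares over any fixed block of consecutive coordinates therefore stays in an interval of length $8\ell$.

Take $\lfloor d/m\rfloor$ disjoint blocks of length $m=\lceil256\ell^2\rceil$. The $\chi^2_m$ density is at most $m^{-1/2}$ for $m\ge2$. Each block constraint thus has standard Gaussian probability at most $1/2$, and $Y_x$ has Gaussian measure at most $2^{-\lfloor d/m\rfloor}$.

The Gaussian density is at least $(2\pi e)^{-d/2}$ on $B^d_\alpha(0)$. Stirling's formula gives $(2\pi e)^{d/2}\le2\sqrt d\operatorname{vol}(B_\alpha^d)$. Hence
$$\operatorname{vol}(Y_x)\le2\sqrt d\;2^{-\lfloor d/m\rfloor}\operatorname{vol}(B_\alpha^d).$$

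The sets $Y_x$ cover all remote points, and $\operatorname{dens}(F)\le\operatorname{dens}(N)$. It follows that
$$\tfrac12\le2\sqrt d\,H\,2^{-\lfloor d/m\rfloor}.$$
Taking logarithms and using $\ell\ge\ln2$, we obtain $d=O(\ell^2(\ell+\ln d))$. If $\ell\le b$, then $\ell+\ln d=O(b)$, and so $\ell^2=\Omega(d/b)=\Omega(b^2)$. In either case $\ell=\Omega(b)$, which is the claim. ∎
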